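# Memoryless agents with scheduled gains solve strictly feasible convex problems in polynomial time when they outnumber the dimension

Claude

*Autonomous unpublished manuscript*

Dear editor,

In a distributed convex feasibility problem (CFP), each of $n$ agents knows a convex constraint on a vector in $\mathbb R^m$, and the agents must agree on a point that meets all the constraints. In [1], Lu, Jing and Wang solved this problem on strongly connected directed graphs without balanced weights or diminishing step sizes. Their agents are *memoryless*: an agent's current estimate is all that it stores and all that its neighbors see. The algorithms in [2, 3] are of the same kind. In [2, 4, 5], geometric rates were proved for projection methods under interior-point or regularity conditions. The resulting iteration bounds grow polynomially with the regularity constant, which can be exponentially large in the bit length of the data, even in the plane.

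Logarithmic dependence on the conditioning is achieved by the ellipsoid method [6] and the method of simplices [7], both of which maintain on the order of $m^2$ numbers. In the distributed cutting-plane method of [8], every agent stores and transmits a collection of cuts. In [9, 10], it was shown that algorithms with much less memory, counted in bits, need more oracle calls. This raises the question whether the agents of [1] are necessarily slow.

This letter shows that they are not, because the relative positions of the agents can themselves store an ellipsoid. We use gains that follow a schedule computed in advance from the graph and the dimension. On every strongly connected digraph with $n\ge m+1$, memoryless agents starting in general position then solve every CFP whose solution set has an interior point. The number of steps is polynomial in $n$ and logarithmic in the conditioning and the accuracy. The threshold $m+1$ is exact for our class of laws. For $n\ge m+3$, the schedule can be periodic, and the agents reach exact consensus at a solution in finite time. For the same $n$, every feasible CFP can be solved to tolerance $\varepsilon$ in time logarithmic in $1/\varepsilon$. We know of no earlier polynomial-time guarantee for memoryless agents.

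Several ingredients are borrowed. Ellipsoid steps driven by signs of directional derivatives appear in the centralized method of [11]. Alternating reflections with rotations by halving angles is the device of [12]. Computing through occupied registers and then restoring them is in the spirit of [13], and the related controllability of formations was studied in [14]. Our periodic law uses an ellipsoid-type method that does not need to enclose a solution initially. It combines rescaling, as in [15], with stretching along the accumulated displacement, as in [16]. All the facts that we need about these constructions are proved below.

Let $\mathcal G$ be a strongly connected digraph on $\{1,\dots,n\}$, $n\ge2$, with diameter $D$. Let $N_i$ be the set of other agents whose states agent $i$ can read. The vectors $e_l$ form the standard basis, and $P_X$ is the projection onto $X$. As in [1], the dynamics are
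$$x_i(t+1)=x_i(t)+u_i(t),\qquad x_i(t)\in\mathbb R^m, \tag{1}$$
and the goal is a point of
$$X^*=\bigcap_{i=1}^n C_i,\qquad C_i=\{x\in X_i: g_i(x)\le0\}. \tag{2}$$
Here $X_i$ is closed and convex, $g_i:\mathbb R^m\to\mathbb R$ is convex, and $X^*\neq\emptyset$. Agent $i$ can evaluate the direction used in [1],
$$s_i(y)=y-P_{X_i}(y)+\nabla g_i^+(y),$$
where $\nabla g_i^+(y)$ is zero if $g_i(y)\le0$ and is a fixed choice of subgradient of $g_i$ otherwise. For $z\in C_i$ we have $\langle s_i(y),y-z\rangle\ge\|y-P_{X_i}(y)\|^2+\max\{g_i(y),0\}$. Hence
$$s_i(y)=0\iff y\in C_i,\qquad \langle s_i(y),z-y\rangle\le0\quad(z\in C_i). \tag{3}$$

At time $t$, agent $i$ reads one neighbor $j=j_i(t)\in N_i$ and applies
$$\begin{cases}
y_i=x_i+h_i(t)(x_j-x_i),\\[2pt]
\sigma_i=\begin{cases}0,& s_i(y_i)=0,\\ 1,&\langle s_i(y_i),x_i-x_j\rangle>0,\\ -1,&\text{otherwise},\end{cases}\\[2pt]
u_i=k_i(t,\sigma_i)(x_j-x_i),
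\end{cases} \tag{4}$$
with $h_i(t)\in\{0,1\}$ and $k_i(t,\sigma)\in[-2,2]$. The functions $j_i,h_i,k_i$ form the *schedule*. Thus an agent sees two points, calls its oracle once, and chooses among three prescribed positions on the line through those points. No subgradient is stored or transmitted.

**Assumption 1.** The set $X^*$ contains a closed ball $\Omega$ of radius $r>0$, and the matrix $B_0=[x_2(0)-x_1(0),\dots,x_{m+1}(0)-x_1(0)]$ is invertible.

The second condition holds for almost all initial states. Those states need not be near $X^*$ or surround it. We measure conditioning by
$$\Lambda=\max\Big\{2,\ \frac{\|B_0\|}{r},\ \max_{z\in\Omega}\|B_0^{-1}(z-x_1(0))\|\Big\}.$$
The schedules below use no information about $r$ or $\Lambda$.

**Theorem 1.** If $n\ge m+1$, there is a schedule, depending only on $\mathcal G$ and $m$, with the following property. Under Assumption 1, system (1) with (4) converges to consensus at a point $x^*\in X^*$. For every $0<\varepsilon\le1$,
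$$\max_i\|x_i(t)-x^*\|\le\varepsilon\Delta\qquad\text{for all }t\ge n^{C}\log(\Lambda/\varepsilon),$$
where $\Delta$ is the diameter of the set of initial states and $C$ is an absolute constant.

If $n\le m$, then for any initial states there is a CFP, with a unit ball as its solution set, that no law (4) solves.

The schedule of Theorem 1 contains ever longer restarts. Two more agents make these unnecessary.

**Theorem 2.** If $n\ge m+3$, there is a periodic schedule, depending only on $\mathcal G$ and $m$, with the following property. Under Assumption 1, there is a point $x^*\in X^*$ such that $x_1(t)=\dots=x_n(t)=x^*$ for all $t\ge T$, where
$$T=O\big(nD^2m^7\log(2m)\log\Lambda\big).$$

If a tolerance is allowed, both parts of Assumption 1 can be removed.

**Corollary 1.** Let $n\ge m+3$, $R,G\ge1$ and $0<\varepsilon\le1$. Suppose that $X^*$ contains a point $z$ with $\|z\|\le R$, and that each $g_i$ is $G$-Lipschitz on the unit ball about $z$. From arbitrary initial states, one initialization step followed by a periodic law (4) for the $\varepsilon$-relaxed constraints brings all agents to a common point $x$ with
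$$g_i(x)\le\varepsilon,\qquad \|x-P_{X_i}(x)\|\le\varepsilon\qquad(1\le i\le n).$$
This takes $O(nD^2m^7\log(2m)\log(2RG/\varepsilon))$ steps. The agents need not know $R$ or $G$.

*Comparison with averaging and projection.* Let $m\ge2$, $n\ge m+3$ and $0<\omega\le1/8$. Take all $X_i=\mathbb R^m$ and
$$g_1(z)=z_2-\omega z_1,\qquad g_2(z)=-z_2-\omega z_1,\qquad g_i\equiv-1\quad(i>2). \tag{5}$$
Start agent $l+1$ at $-e_1+\omega e_l$ for $1\le l\le m$, and every other agent at $-e_1$. The ball of radius $\omega/2$ about $e_1$ is feasible, so $\Lambda\le3/\omega$. On a fixed network, Theorem 2 solves this problem in $O(\log(1/\omega))$ steps.

**Theorem 3.**

(a) In this example, suppose that every update has the form $x_i(t+1)=y+\lambda(P_{C_i}(y)-y)$, where $y$ is a convex combination of the current states and $\lambda\in[0,2]$. However $y$ and $\lambda$ are chosen, all states stay at distance at least $1/2$ from $X^*$ for $t\le1/(4\omega)$.

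(b) Fix any law (4), any initial states and $0<r<1$. Suppose that $x_1(T)\in X^*$ whenever $C_1$ is a ball of radius $r$ centered in the unit ball and the other agents are unconstrained. Then $T\ge m\log_3(1/r)$.

On (5), part (a) covers the discrete-time law of [1] and projected consensus [2], with any time-varying or adaptive averaging weights. The improvement in the dependence on conditioning is therefore exponential. Part (b) shows that logarithmic dependence is the best possible for (4).

*Limitations.* Unlike the law of [1], ours needs a schedule designed from the whole graph and a common step counter. Some gains are negative, and arithmetic is assumed exact. The exponents and constants are large, so the results establish what the model permits and are not proposed as a practical solver. We do not know whether constant gains can achieve the same.

## Appendix A. Operations available to memoryless agents

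Agents not mentioned in a step use gain zero. Every construction below takes a number of steps that is independent of the states and the signals $\sigma_i$. Concatenating these constructions therefore defines a schedule.

**Lemma A1.** For any distinct agents $a,b$ and any $|k|\le2$, the *line move* $x_a\leftarrow x_a+k(x_b-x_a)$ can be performed in $O(D^2)$ steps, with every other state restored at the end. The states of any two agents can also be exchanged in $O(D^2)$ steps.

*Proof.* Take a shortest path $b=j_0,j_1,\dots,j_\ell=a$ with $j_{\nu-1}\in N_{j_\nu}$. The case $\ell=1$ is immediate, so let $\ell\ge2$. Write $\xi_\nu$ for the state of $j_\nu$. Each agent on the path reads its predecessor. For $|\kappa|\le1/2$, proceed as follows.

1. Agents $j_2,\dots,j_\ell$ simultaneously use gain $1/2$. Then $j_\nu$ holds $(\xi_\nu+\xi_{\nu-1})/2$.
2. Agent $j_1$ uses gain $\kappa$. It then holds $\xi_1+\zeta$, where $\zeta=\kappa(\xi_0-\xi_1)$.
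3. Agents $j_2,\dots,j_\ell$, one after another, use gain $-1$.

By induction on $\nu$, agent $j_\nu$ now holds $\xi_\nu+(-1)^{\nu-1}\zeta$ for $\nu\ge1$. Repeat the procedure on the path $j_0,\dots,j_{\ell-1}$, with $-\kappa/(1-\kappa)$ in place of $\kappa$. The displacement in step 2 is now $-\zeta$, so $j_1,\dots,j_{\ell-1}$ are restored. The net effect is to add $(-1)^{\ell-1}\kappa(\xi_0-\xi_1)$ to $x_a$.

Four repetitions with $\kappa=(-1)^{\ell-1}k/4$ add $k(\xi_0-\xi_1)$ to $x_a$ in $O(D)$ steps. Using tails of the path, we can likewise add $k(\xi_\nu-\xi_{\nu+1})$ for each $0\le\nu\le\ell-2$. To perform the line move, first let $a$ use gain $k$ toward $j_{\ell-1}$, and then add all these terms. They sum to $k(\xi_0-\xi_{\ell-1})$, as required.

An exchange consists of three line moves with gains $1/2$, $2$ and $-1$:
$$(\xi,\xi')\to\big(\tfrac{\xi+\xi'}2,\xi'\big)\to\big(\tfrac{\xi+\xi'}2,\xi\big)\to(\xi',\xi).\qquad\square$$

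Let $m'\in\{m,m+2\}$ with $m'\le n-1$. Regard
$$p=x_1,\qquad v_l=x_{l+1}-x_1\quad(1\le l\le m')$$
as registers, and put $B=[v_1,\dots,v_m]$. Agents numbered above $m'+1$ are called *spare*. They still hold constraints and act as relays. We use four instructions, each of which changes only the register on its left side:

- (I1) $v_l\leftarrow\lambda v_l$, where $0\le\lambda\le2$.
- (I2) $v_l\leftarrow v_l+cv_{l'}$, where $l\ne l'$ and $|c|\le1$.
- (I3) $p\leftarrow p+cv_1$, where $0\le c\le1$.
- (I4) A *fold* by agent $i$: $v_l\leftarrow-v_l$ if $\langle s_i(p),v_l\rangle>0$.

Instructions (I1)–(I3) may be *guarded* by an agent $i$. A guarded instruction is executed if $p\notin C_i$ and has no net effect otherwise.

**Lemma A2.** Instructions (I1), (I2) and (I4) take $O(D^2)$ steps, and (I3) takes $O(mD^2)$ steps. The same bounds hold with guards.

*Proof.* Instruction (I1) is a line move of $x_{l+1}$ toward $x_1$ with gain $1-\lambda$.

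For (I2) with $|c|\le1/2$, move $x_{l+1}$ toward $x_{l'+1}$ with gain $c/(1+c)$. This turns $v_l$ into $(v_l+cv_{l'})/(1+c)$, which we then multiply by $1+c$. Two such operations cover $|c|\le1$.

For (I3), add $cv_1$ to every $v_l$ with $l\ge2$, and multiply $v_1$ by $1+c$. Then move $x_1$ toward $x_2$ with gain $c/(1+c)$. All of $x_1,\dots,x_{m'+1}$ have now been translated by the original $cv_1$.

For a fold or a guarded (I1), choose $j\in N_i$. With at most two exchanges, place $p$ at agent $j$ and $p+v_l$ at agent $i$. Taking $h_i=1$ gives $y_i=p$ and $x_i-x_j=v_l$. For a fold, agent $i$ uses gain $2$ if $\sigma_i=1$. For a guarded (I1), it uses gain $1-\lambda$ if $\sigma_i\ne0$. In all other cases it uses gain zero. Then undo the exchanges.

For a guarded (I2), subtract $cv_{l'}$ from $v_l$, double $v_{l'}$ under the guard, add $cv_{l'}$ to $v_l$, and halve $v_{l'}$ under the guard.

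For a guarded (I3), guard each of its parts. The last part is guarded by placing $p$ at agent $i$ and $p+v_1$ at agent $j$, and taking $h_i=0$. Since $p$ moves only in this last part, all the guards test the same point. $\square$

Agent $i$ cannot announce its cut. The next lemma lets it rotate $B$ until the cut has a known direction.

**Lemma A3.** For each agent $i$ and $0<\delta\le1$, there is a fixed list $\mathrm{Align}(i,\delta)$ of $O(m\log(2m/\delta))$ folds and guarded instructions (I2) with the following properties. If $p\in C_i$, it has no effect. If $p\notin C_i$ and $B$ is invertible, it multiplies $B$ on the right by an orthogonal matrix, and the new $B$ satisfies
$$p+Bw\in C_i\quad\Longrightarrow\quad w_1\ge-\delta\|w\|. \tag{A1}$$

*Proof.* All folds and guards belong to agent $i$, so nothing changes if $p\in C_i$. Otherwise put $a=-B^{\mathrm T}s_i(p)\ne0$.

Folding $v_l$ replaces $a_l$ by $|a_l|$. Rotating the pair $(v_1,v_l)$ rotates the pair $(a_1,a_l)$. A rotation by $|\phi|\le\pi/4$ is a product of three shears with coefficients $-\tan(\phi/2)$, $\sin\phi$ and $-\tan(\phi/2)$, so it takes three guarded instructions (I2).

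Let $L=\lceil\log_2(2\pi\sqrt m/\delta)\rceil$. First fold $v_1$. Then treat $l=2,\dots,m$ in turn. Fold $v_l$, so that the polar angle of $(a_1,a_l)$ lies in $[0,\pi/2]$. For $\nu=2,\dots,L$, rotate this pair by $-\pi/2^\nu$ and fold $v_l$ again. After step $\nu$, the angle lies in $[0,\pi/2^\nu]$. A zero pair simply stays zero.

The norm $\|a\|$ is preserved, and $a_l$ is not changed after its turn. At the end, $a_1\ge0$ and
$$\|(a_2,\dots,a_m)\|\le\sqrt m\,\pi2^{-L}\|a\|\le\delta\|a\|/2.$$
Thus $a_1\ge\|a\|/2$. If $p+Bw\in C_i$, then (3) gives $\langle a,w\rangle\ge0$, so $a_1w_1\ge-\delta\|a\|\|w\|/2$. This proves (A1). $\square$

## Appendix B. Proof of Theorem 1

Under (4), all states remain in the affine hull of the initial states. If $n\le m$, this hull is a proper affine subspace. Taking every $C_i$ to be the same unit ball, at positive distance from that subspace, proves the last assertion.

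Now let $n\ge m+1$, $m'=m$ and $\gamma=1/(12m)$. In its *turn*, agent $i$ performs $\mathrm{Align}(i,\gamma/2)$ and then the following assignments, in order and under its guard:
$$v_1\leftarrow v_1/(1+\gamma),\qquad B\leftarrow e^{3\gamma^2}B,\qquad p\leftarrow p+\gamma e^{-3\gamma^2}v_1.$$
The turn is *active* if $p\notin C_i$ at its start. A *sweep* gives each agent one turn, multiplies $B$ by $e^{-\gamma^2}$, and moves the spare agents to $p$.

Put $A=100m^2n$, $Q=4nA$ and $E_q=Q^q$. The schedule consists of stages $q=0,1,\dots$. In stage $q$, each agent first doubles $B$ under its guard $E_q$ times. Then $AE_q$ sweeps are performed. The matrix $B$ remains invertible between instructions.

*Effect of a sweep.* Let $\rho=\max_{z\in\Omega}\|B^{-1}(z-p)\|$. In an active turn, let $w=B^{-1}(z-p)$ be the coordinates of $z\in\Omega$ after alignment. The assignments change them to
$$w^+=e^{-3\gamma^2}\big((1+\gamma)w_1-\gamma,\ w_2,\dots,w_m\big).$$
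Hence $\rho^++1\le(1+\gamma)(\rho+1)$. The change in $\log|\det B|$ is $3m\gamma^2-\log(1+\gamma)\le-\gamma/4$.

If $\rho\le1$, then (A1) gives $w_1\in[-\gamma/2,1]$. The convex function $((1+\gamma)s-\gamma)^2-s^2$ is at most $4\gamma^2$ at both ends of this interval. Therefore
$$\rho^+\le e^{-3\gamma^2}\sqrt{1+4\gamma^2}\le e^{-\gamma^2}.$$

A sweep that starts with $p\notin X^*$ contains an active turn. Such a sweep thus has three properties:

- It multiplies $\rho+1$ by at most $(1+\gamma)^ne^{\gamma^2}\le2^n$.
- It lowers $\log|\det B|$ by at least $1/(48m)$.
- It preserves the inequality $\rho\le1$.

*Reaching a solution.* Let $q$ be the first stage with $E_q\ge2\log_2(\Lambda+1)$. Suppose that $p\notin X^*$ through the end of this stage.

At most $2AE_q/Q=E_q/(2n)$ sweeps precede stage $q$, and doublings only reduce $\rho$. At the start of the stage, therefore,
$$\rho+1\le(\Lambda+1)2^{E_q/2}\le2^{E_q}.$$
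At least one agent's doublings are executed, after which $\rho\le1$.

At most $2nE_q$ doublings have been executed in total, and $|\det B_0|\le(\Lambda r)^m$. At this moment,
$$\log(|\det B|/r^m)\le m\log\Lambda+2mnE_q\log2\le2mnE_q.$$
The next $AE_q$ sweeps lower the left side by at least $100mnE_q/48$, making it negative. They also preserve $\rho\le1$, which means that the ellipsoid $\{p+Bw:\|w\|\le1\}$ contains $\Omega$. Comparing volumes gives $|\det B|\ge r^m$, a contradiction.

Since $m,D<n$ and $E_q\le2Q\log_2(\Lambda+1)$, the register $p$ holds a point $x^*\in X^*$ at some time $T\le n^{O(1)}\log\Lambda$ between two instructions.

*Consensus.* One step of (4) multiplies the diameter of the states by at most $5$. The same holds for their largest distance from any fixed point. At time $T$, all states are therefore within $5^T\Delta$ of $x^*$.

From then on, folds and guarded instructions have no net effect, so $p=x^*$ between instructions. The remaining instructions move states toward $x^*$, and each full sweep multiplies the largest distance by at most $e^{-\gamma^2}$. Inside an instruction, this distance grows by a factor of at most $5^{n^{O(1)}}$.

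A sweep takes $n^{O(1)}$ steps. The doublings of stage $q\ge1$ take at most $n^{O(1)}$ times as long as the sweeps of stage $q-1$. Thus at least $t/n^{O(1)}-1$ sweeps are complete by time $t$, and at most $T+1$ of them began before time $T$. For $t\ge T$, we obtain
$$\max_i\|x_i(t)-x^*\|\le\Delta\exp\big(n^{O(1)}\log\Lambda-t/n^{O(1)}\big).$$
This proves the theorem. $\square$

## Appendix C. Proofs of Theorem 2 and Corollary 1

Take $m'=m+2$ and write $b=v_{m+1}$. In this appendix the constants are
$$\theta=\frac1{20000m},\quad K=\theta^{-3},\quad \gamma=\frac\theta K,\quad \mu=\frac1{100K^2},\quad \beta=2500\theta^2,\quad \delta=\frac{\theta^2}K.$$
Note that $\mu\le\gamma$ and $2m\beta=\theta/4$.

One *period* sets $b\leftarrow0$, performs $K$ *rounds*, and finally sets $B\leftarrow B/(1-\beta)$. A round has three parts.

1. Perform $\mathrm{Align}(i,\delta)$ for $i=1,\dots,n$.
2. For $l=1,\dots,m+1$, copy $v_l$ into $v_{m+2}$, let every agent set $v_{m+2}\leftarrow0$ under its guard, and set $v_l\leftarrow v_l-v_{m+2}$. Afterwards set $v_{m+2}\leftarrow0$ and move the spare agents to $p$.
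3. Perform, in order, $v_1\leftarrow(1-\gamma)v_1+\mu b$, then $p\leftarrow p+v_1$, then $b\leftarrow b+v_1$.

By Appendix A, a round takes $O(nD^2m\log(2m))$ steps.

If a round starts with $p\in X^*$, part 2 makes all states equal to $p$. Every later input (4) is then zero. If $p\notin X^*$, part 2 leaves $B$ and $b$ unchanged. In that case, provided that $B$ is invertible, (A1) holds for the last agent whose constraint $p$ violates, and hence for every point of $X^*$.

Call a period *unsuccessful* if all its rounds start with $p\notin X^*$. It remains to bound the number of such periods.

**Lemma C1.** Consider an unsuccessful period that starts with $B$ invertible. Fix $z\in X^*$, and let $\rho$ and $\rho'$ be the values of $\|B^{-1}(z-p)\|$ at its start and end. Then $B$ remains invertible, and
$$\rho'^2\le(1-\beta)(\rho^2+2K). \tag{C1}$$
The period raises $\log|\det B|$ by at most $1$. If $\rho^2\le3K/\beta$, it lowers $\log|\det B|$ by at least $\theta/2$.

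Inequality (C1) holds however far $z$ lies outside the current ellipsoid. This is what removes the need for restarts.

*Proof.* Write $z=p+Bw$ and $b=Bd$. Alignment applies the same orthogonal matrix to $w$ and $d$, so it preserves their norms and their inner product.

*Step 1: one round.* Let $w,d$ denote the values after alignment, and set
$$f=\mu d-\gamma e_1,\quad J=1+f_1,\quad \alpha=w_1/J,\quad \eta=d_1/J,\quad \kappa=2\gamma J+\|f\|^2.$$
Part 3 replaces $B$ by $B(I+fe_1^{\mathrm T})$, which multiplies its determinant by $J$. With $H=(I+fe_1^{\mathrm T})^{-1}=I-fe_1^{\mathrm T}/J$, the new coordinates are
$$w^+=Hw-e_1,\qquad d^+=Hd+e_1. \tag{C2}$$

If $\|d\|\le2K$, then $\|f\|\le0.03/K$, $|J-1|\le0.03$ and $\|H\|\le1+0.04/K$. Since $d$ starts at zero and $(1+0.04/K)^K<2$, induction shows that $\|d\|\le2K$ throughout the period. In particular, $B$ stays invertible. We also obtain
$$|\mu\eta|\le0.021/K,\qquad \mu\|d\|^2\le0.04,\qquad 0\le\kappa\le3\gamma,\qquad |\kappa\eta|\le0.01. \tag{C3}$$

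For any $x,x'\in\mathbb R^m$, we have $(Hx)_1=x_1/J$ and
$$\langle Hx,Hx'\rangle=\langle x,x'\rangle-\frac{\mu x_1}J\langle d,x'\rangle-\frac{\mu x_1'}J\langle d,x\rangle+\frac{\kappa x_1x_1'}{J^2}.$$
Put $Z=1+\mu\langle d,w\rangle$ and $Y=1-\mu\|d\|^2>0$. Substituting (C2) gives
$$\|w^+\|^2=\|w\|^2-2\alpha Z+\kappa\alpha^2+1, \tag{C4}$$
$$Z^+=(1-\mu\eta)Z+\mu(Y+\kappa\eta)\alpha-\mu, \tag{C5}$$
$$Y^+=(1-2\mu\eta)Y-\mu\kappa\eta^2-\mu\le(1-\mu\eta)^2Y. \tag{C6}$$

*Step 2: distance to the solution.* Index the rounds by $\nu=0,\dots,K-1$. Let $\rho_\nu$ and $Z_\nu$ be the values of $\|w\|$ and $Z$ after $\nu$ rounds, and let $\alpha_\nu$ be the value of $\alpha$ in round $\nu$. Put
$$\bar\rho=\max_{0\le\nu\le K}\rho_\nu,\qquad S_\nu=\sum_{l<\nu}|\alpha_l|.$$
By (A1) and $J\ge1/2$,
$$|\alpha_\nu|\le2\bar\rho,\qquad 0\le|\alpha_\nu|-\alpha_\nu\le4\delta\bar\rho.$$

By (C3), every product of at most $K$ factors $1-\mu\eta$ lies in $[0.97,1.03]$, and $Y+\kappa\eta\in[0.95,1.01]$. Solving (C5) from $Z_0=1$ therefore gives
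$$Z_\nu=\lambda_\nu+\mu\sum_{l<\nu}c_{\nu l}\alpha_l,\qquad 0\le\lambda_\nu\le2,\quad \tfrac12\le c_{\nu l}\le2.$$
Consequently
$$Z_\nu\ge\tfrac\mu2S_\nu-8\mu K\delta\bar\rho,\qquad |Z_\nu|\le2+\bar\rho.$$
Using $32\mu K\le1$ and $2\bar\rho\le1+\bar\rho^2$, we get
$$-2\alpha_\nu Z_\nu\le-2|\alpha_\nu|Z_\nu+8\delta\bar\rho|Z_\nu|\le-\mu|\alpha_\nu|S_\nu+\delta(17\bar\rho^2+8).$$

Now sum (C4), using
$$2\sum_{l<\nu}|\alpha_l|S_l=S_\nu^2-\sum_{l<\nu}\alpha_l^2,\qquad \sum_{l<\nu}\alpha_l^2\le2\bar\rho S_\nu.$$
Since $\kappa+\mu/2\le3.5\gamma$ and $8\delta\le1$, every $\nu\le K$ satisfies
$$\rho_\nu^2\le\rho^2+2K+17\theta^2\bar\rho^2+7\gamma\bar\rho S_\nu-\tfrac\mu2S_\nu^2.$$
The last two terms total at most $49\gamma^2\bar\rho^2/(2\mu)=2450\theta^2\bar\rho^2$. Taking the maximum over $\nu$ yields
$$(1-\beta)\bar\rho^2\le\rho^2+2K. \tag{C7}$$
The final scaling of $B$ multiplies $w$ by $1-\beta$, which proves (C1).

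*Step 3: volume.* Let $d^*$ be the value of $d$ after the $K$ rounds, before the final scaling. The definition of $J$ gives $J(1-\mu\eta)=1-\gamma$. Since $Y$ starts at $1$, inequality (C6) implies
$$\prod J\le(1-\gamma)^K(1-\mu\|d^*\|^2)^{-1/2},$$
where the product runs over the rounds. Including the final scaling, the change in $\log|\det B|$ is at most
$$-\theta+\mu\|d^*\|^2+2m\beta=-\tfrac34\theta+\mu\|d^*\|^2. \tag{C8}$$
By (C3), this is always at most $1$.

Suppose that $\rho^2\le3K/\beta$. Then (C7) gives $\bar\rho^2\le4K/\beta$. By (C2), $w^++d^+=H(w+d)$, so $\|w+d\|\le2\rho$ throughout the rounds. Hence $\|d^*\|\le3\bar\rho$, and
$$\mu\|d^*\|^2\le\frac{36\mu K}\beta=\frac{0.36}{2500}\,\theta\le\frac\theta4.$$
Together with (C8), this completes the proof. $\square$

*Proof of Theorem 2.* Let $q_0=\lceil2\beta^{-1}\log\Lambda\rceil$, and suppose that the first $q\ge q_0$ periods are unsuccessful. By (C1), after any number $q'\in[q_0,q]$ of periods, every $z\in\Omega$ satisfies
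$$\|B^{-1}(z-p)\|^2\le(1-\beta)^{q'}\Lambda^2+2K/\beta\le3K/\beta\le K^2.$$
Comparing volumes after period $q$ gives $|\det B|\ge(r/K)^m$. On the other hand, Lemma C1 gives
$$\log|\det B|\le m\log(\Lambda r)+q_0-(q-q_0)\theta/2.$$
Therefore
$$q\le q_0+\frac2\theta\big(q_0+m\log(\Lambda K)\big)=O(m^3\log\Lambda).$$
Each period has $K=O(m^3)$ rounds of $O(nD^2m\log(2m))$ steps. The stated bound follows. $\square$

*Proof of Corollary 1.* In the initialization step, agent 1 moves to $0$ and agent $l+1$ moves to $e_l$ for $1\le l\le m$. Then $B_0=I$. Replace $g_i$ by $g_i-\varepsilon$, and replace $X_i$ by its closed $\varepsilon$-neighborhood, whose projection is computed from $P_{X_i}$. The new solution set contains the ball of radius $\varepsilon/G$ about $z$. Thus Assumption 1 holds with $\Lambda\le2RG/\varepsilon$, and Theorem 2 applies. $\square$

## Appendix D. Proof of Theorem 3

(a) Let $V_t$ and $U_t$ be the largest values of $|z_2|$ and $|z_1+1|$ over the agents' states $z$ at time $t$. Then $V_0,U_0\le\omega$. Any convex combination $y$ of the states obeys the same bounds as the states.

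If $g_1(y)>0$, the update of agent 1 is
$$y-\lambda'g_1(y)(e_2-\omega e_1),\qquad \lambda'=\lambda/(1+\omega^2)\in[0,2].$$
Its second coordinate is $(1-\lambda')y_2+\lambda'\omega y_1$. The update of agent 2 is symmetric, and in all other cases the new state is $y$. As long as $U_t\le1$, we have $|y_1|\le2$, and hence
$$V_{t+1}\le V_t+4\omega,\qquad U_{t+1}\le U_t+2\omega(V_t+2\omega).$$
Induction gives $V_t\le(4t+1)\omega$ and $U_t\le\omega+6\omega^2t^2\le1/2$ for $t\le1/(4\omega)$. Every state then has first coordinate at most $-1/2$, whereas every point of $X^*$ has nonnegative first coordinate.

(b) The signals of agents $2,\dots,n$ are always zero. The trajectory up to time $T$ is therefore determined by the $T$ signals of agent 1, so $x_1(T)$ takes at most $3^T$ values. The balls of radius $r$ about these values must cover the unit ball. Comparing volumes gives $3^Tr^m\ge1$. $\square$
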